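# Minimax Rates for Density-Weighted Average Derivatives: When One Bandwidth Is Not Enough

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how accurately a density-weighted average derivative can be estimated when the covariate density has Hölder smoothness $s$ and the regression function has Hölder smoothness $\beta$, with $s+\beta>1$. The covariates lie on the $d$-dimensional torus and the conditional variance of the response is bounded. For densities bounded away from zero, the minimax root mean squared error is of order $n^{-\rho}$, where
$$\rho=\min\left\{\frac12,\ \frac{4s}{4s+d},\ \frac{2(s+\beta-1)}{2s+2\beta+d},\ \frac{s+\beta-1}{2\max(s,\beta)}\right\}.$$
The rate $\sqrt n$ is therefore attainable if and only if $s\ge\max(1,d/4)$, $\beta\ge1$ and $s+\beta\ge2+d/2$. The usual kernel estimator, with the best nonrandom kernel and bandwidth, behaves as though $\beta$ were at most $s+1$. For $d\ge3$ it misses the rate $\sqrt n$ on part of this region. An estimator with two bandwidths, which depend only on $n$ and $d$, attains that rate on the whole region. After a logarithmic change of bandwidths it is asymptotically efficient in the interior. For $d\notin\{4,5\}$ these last two results need no lower bound on the density.

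JEL Classification: C14

KEYWORDS: Density-weighted average derivatives, bandwidth selection, minimax rates, minimal smoothness, U-statistics

## 1 Introduction

The subject of this paper is how much smoothness, and how much smoothing, is needed to estimate the density-weighted average derivative $\theta_0=E[f(Z)\,\partial m(Z)]$. Here $f$ is the density of a $d$-vector of covariates $Z$, and $m$ is the regression function. The estimator of Powell, Stock and Stoker (1989) is a second-order U-statistic with one kernel and one bandwidth. Its $\sqrt n$-consistency was established under the assumption that $f$ has more than $2+d/2$ derivatives.

The choice of this bandwidth has been studied closely. Härdle and Tsybakov (1993) and Powell and Stoker (1996) derived the bandwidth that minimizes the mean squared error (MSE), and Goh (2007) proposed estimating it with the $m$-out-of-$n$ bootstrap. Nishiyama and Robinson (2005), Cattaneo, Crump and Jansson (2014) and Cattaneo et al. (2023) refined the distribution theory. Schafgans and Zinde-Walsh (2010) allowed for rough densities and combined several kernels and bandwidths. These papers take the form of the estimator as given. They leave open what the best possible accuracy is, and whether tuning one bandwidth can deliver it.

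For the average density $\int f^2$ both questions are settled. The threshold for $\sqrt n$-estimation is $d/4$ derivatives (Bickel and Ritov 1988; Birgé and Massart 1995), and the simplest kernel estimator is rate-optimal (cf. Giné and Nickl 2008, for $d=1$). I know of no corresponding theory for the density-weighted average derivative, where two functions of different smoothness interact.

This paper supplies one, for covariates on the torus and responses with bounded conditional variance. Let $f$ and $m$ have Hölder smoothness $s$ and $\beta$, with $s+\beta>1$.

- Theorem 1 gives the minimax rate for all such $(s,\beta)$ and all $d$, without logarithmic gaps, when $f$ is bounded away from zero.
- Theorem 2 shows that the usual estimator, with any nonrandom kernel and bandwidth, cannot exploit smoothness of $m$ beyond $s+1$. To attain the rate $\sqrt n$ it needs $s\ge(d+2)/4$. With a fixed kernel this is so even at the infeasible MSE-optimal bandwidth, which is the target of plug-in and bootstrap selectors.
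- Theorem 3 gives a two-bandwidth estimator that attains the rate $\sqrt n$ whenever any estimator does, without knowledge of $s$ or $\beta$. The density must be bounded away from zero only if $d\in\{4,5\}$.

For example, when $d=8$ Powell et al. (1989) assume seven derivatives of $f$. Their estimator needs at least $2.5$, however smooth $m$ may be. Two are necessary for any estimator, and two are sufficient if $\beta\ge4$.

A single bandwidth fails because it has two tasks. It must be large enough that differentiating noisy responses does not inflate the variance. It must also be small enough to resolve the weight $f^2$. The estimators below carry out the second task with fitted values in place of the responses, which permits a much smaller bandwidth.

Several ingredients are borrowed. That two orders of smoothness can add in a bias term is the observation of Newey, Hsieh and Robins (2004) and Giné and Nickl (2008). The frequency decomposition in Lemma 1 is in the manner of Bony (1981). Different resolutions for different factors of a multilinear functional appear in Kerkyacharian and Picard (1996) and Robins et al. (2008). Corrections built from a regression on a separate subsample are studied by Newey and Robins (2018). The comparison of two mixtures in Section 4.2 follows Robins et al. (2009).

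Section 2 describes the estimators and gives two examples. Section 3 states the results. Section 4 proves Theorem 1, Section 5 proves Theorems 2 and 3, and Section 6 concludes. Three auxiliary lemmas are proved in the appendix.

### A word on notation

Let $\mathbb T=\mathbb R^d/\mathbb Z^d$, and let $|z|$ be the distance from $z$ to the origin. The symbol $\partial$ denotes differentiation in the first coordinate, and $e_1$ is the first unit vector. Convolutions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to Lebesgue measure on $\mathbb T$. The *spectrum* of a function is the set of $k\in\mathbb Z^d$ at which its Fourier coefficient is nonzero.

The Hölder norm $\|u\|_{(r)}$ is the sum of the sup-norms of the derivatives of order at most $\lceil r\rceil-1$ and the Hölder constants, with exponent $r-\lceil r\rceil+1$, of those of the top order. Thus $r=1$ means Lipschitz continuity.

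Constants implied by $\lesssim$ and $\asymp$ depend only on $s$, $\beta$, $d$, the bound $M$ introduced below, and the kernel. Throughout, $n$ is sufficiently large and $t=\beta-1$.

## 2 Density-weighted average derivatives

The data are iid copies of $(Y,Z)$, where $Z\in\mathbb T$ has density $f$ and $m(z)=E[Y|Z=z]$. For an odd function $A\in L^2(\mathbb T)$ and responses $V_i$, put
$$U_n(A;V)=-\frac1{n(n-1)}\sum_{i\ne k}A(Z_i-Z_k)(V_i-V_k).\tag{1}$$
This is a U-statistic with kernel $g=-A(Z_1-Z_2)(V_1-V_2)$. If $v(z)=E[V|Z=z]$, its mean and first projection are
$$E\,U_n(A;V)=-2\langle fv,A*f\rangle,\qquad \bar g(Z,V)=-V\,(A*f)(Z)+(A*(fv))(Z),\tag{2}$$
and the Hoeffding decomposition gives
$$Var\,U_n(A;V)\le\frac4nE\bar g^2+\frac2{n(n-1)}Eg^2.\tag{3}$$
The symbol $U_n'$ denotes (1) computed from the second half of the sample.

For a smoothing kernel $K$, let $K_h$ be the periodization of $h^{-d}K(\cdot/h)$. The usual estimator is $\hat\theta_n(h)=U_n(\partial K_h;Y)$.

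All upper bounds below use a kernel whose Fourier transform is smooth and even, equals one on the unit ball, and vanishes outside the ball of radius two. For this kernel write
$$S_ju=K_{2^{-j}}*u,\qquad A_j=\partial K_{2^{-j}},\qquad B_j=A_j-A_{j-1},\qquad\theta_j=E\,U_n(A_j;Y).$$
The following bounds are standard. For every $N$ and $r>0$,
$$|A_j(z)|\le C_N2^{j(d+1)}(1+2^j|z|)^{-N},\tag{4}$$
$$\|u-S_ju\|_\infty\lesssim2^{-jr}\|u\|_{(r)},\qquad\|\nabla S_ju\|_\infty\lesssim2^{j(1-r)_+}\|u\|_{(r)},\qquad\|\nabla S_ju\|_2\lesssim2^j\|u\|_2.\tag{5}$$
For $r\ge1$, also $\|\nabla u-S_j\nabla u\|_\infty\lesssim2^{-j(r-1)}\|u\|_{(r)}$.

### 2.1 Examples

Two examples show how fine-scale structure enters $\theta_0=\int f^2\partial m$. Both are used in the proofs.

**Example 1 (A shared frequency).** *If $f=1+\gamma\cos(2\pi kz_1)$ and $m=\delta\sin(2\pi kz_1)$ for an integer $k\ge1$, then $\theta_0=2\pi k\gamma\delta$.*

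**Example 2 (A rough density and a smooth regression).** *For $k\in\mathbb Z^d$ with $k_1\ge2$, let*
$$f=1+\gamma\cos(2\pi k\cdot z)+\gamma\cos(2\pi(k+e_1)\cdot z),\qquad m=\delta\sin(2\pi z_1).$$
*Then $\theta_0=\pi\gamma^2\delta$. Write the Fourier coefficients of $A$ as $2\pi i\,a(k)$, with $a$ real. Substitution in (2) gives*
$$\theta_0-E\,U_n(A;Y)=\pi\gamma^2\delta\,\{1-a(k+e_1)+a(k)\}.\tag{6}$$
*The bias is small only if $A$ still acts as a derivative at frequency $k$, although $m$ contains no such frequency.*

## 3 Main Results

### 3.1 Setup and assumptions

Fix $M\ge2$ and $s,\beta>0$ with $s+\beta>1$.

**Assumption 1.** $\|f\|_{(s)}\le M$ *and* $\|m\|_{(\beta)}\le M$.

**Assumption 2.** $Var(Y|Z)\le M$.

**Assumption 3.** $f\ge1/M$.

Let $\mathcal P$ be the set of distributions satisfying Assumptions 1 and 2, and $\mathcal P_+$ the subset also satisfying Assumption 3.

As in Powell and Stoker (1996) and Goh (2007), the estimand is the limit of the mean as the bandwidth vanishes, $\theta_0=\lim_j\theta_j$. Lemma 1 below shows that the limit exists. If $s\ge1$, it equals $-2E[Y\partial f(Z)]$ by (2). If $\beta\ge1$, it equals $\int f^2\partial m$. Indeed, this is clear for smooth $f$, and by (4) the quadratic forms $f\mapsto\theta_j$ are then uniformly bounded on $L^2$.

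**Remark 1.** *The class $\mathcal P$ covers the usual setting in which a Hölder density on $\mathbb R^d$ has bounded support and vanishes on its boundary. One rescales the support into the interior of the unit cube and multiplies $m$, assumed Hölder on a neighbourhood of the support, by a smooth cutoff.*

### 3.2 Attainable rates

Define
$$\rho(s,\beta)=\min\left\{\frac12,\ \frac{4s}{4s+d},\ \frac{2(s+\beta-1)}{2s+2\beta+d},\ \frac{s+\beta-1}{2\max(s,\beta)}\right\}.\tag{7}$$

**Theorem 1.** *For every $d\ge1$, with the infimum taken over all estimators,*
$$\inf_{T_n}\sup_{P\in\mathcal P_+}E_P(T_n-\theta_0)^2\asymp n^{-2\rho(s,\beta)}.$$
*If $\beta\le s+1$, the same holds with $\mathcal P$ in place of $\mathcal P_+$.*

*Proof.* See Section 4. □

The second term in (7) is the cost of estimating the weight $f^2$. The third is the cost of detecting aligned oscillations in $f$ and $m$ when neither pattern can be recovered. The fourth is the corresponding cost when the rougher pattern can be recovered. We have $\rho(s,\beta)=1/2$ exactly when
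$$s\ge\max(1,d/4),\qquad\beta\ge1,\qquad s+\beta\ge2+d/2.\tag{8}$$

The next result describes what one bandwidth can achieve. Part (a) covers every nonrandom kernel and bandwidth, and every nonrandom linear combination of the resulting estimators.

**Theorem 2.** *(a) With the infimum taken over all odd $A\in L^2(\mathbb T)$,*
$$\inf_A\sup_{P\in\mathcal P_+}E_P\{U_n(A;Y)-\theta_0\}^2\asymp n^{-2\rho(s,\min(\beta,s+1))}.$$
*The same holds for $\mathcal P$.*

*(b) Let $K$ be an even kernel with integral one that is either a Schwartz function or continuously differentiable with compact support. Then, for every $\beta$,*
$$\sup_{P\in\mathcal P_+}\ \inf_{0<h\le1}E_P\{\hat\theta_n(h)-\theta_0\}^2\gtrsim n^{-8s/(4s+d+2)}.$$

*Proof.* See Section 5.1. □

Estimators of the form $U_n(A;Y)$ are therefore rate-suboptimal on $\mathcal P_+$ exactly when $\beta>s+1$ and $s<\max\{1,(d+2)/4\}$. For $d\ge3$ this includes the nonempty part of (8) in which $s<(d+2)/4$. By part (b), even exact knowledge of the MSE-optimal bandwidth does not restore the rate $\sqrt n$ there.

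### 3.3 Selection of the bandwidths

Let $w$ be either $1$ or $\log n$, and set
$$J=\left\lfloor\frac{\log_2(n/w)}{d+2}\right\rfloor,\qquad H=\max\left\{J,\left\lfloor\frac{\log_2(n/w)}{\max(d,4)}\right\rfloor\right\},\qquad b=2^{-J}.\tag{9}$$
The two bandwidths are $b$ and $2^{-H}$.

Cover $\mathbb T$ by the cubes $Q$ of side $2b$ centred at the points $x$ of the grid $b\mathbb Z^d$. The tent functions $\zeta_Q(z)=\prod_i(1-|z_i-x_i|/b)_+$ sum to one. Let $\phi_Q$ be a basis of the polynomials of degree at most $d+2$, orthonormal for the uniform distribution on $Q$.

Let $N_Q$ count the observations from the first half of the sample that fall in $Q$. Call $Q$ *retained* if $N_Q\ge1$ and the average of $\phi_Q\phi_Q^T$ over these observations has smallest eigenvalue at least $c_0$. The constant $c_0$ depends only on $d$ and is fixed in Appendix A.3. On a retained cube, let $\hat m_Q$ be the least squares polynomial fitted to these observations. For the second half of the sample put
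$$V_i=Y_i+\sum_{Q\text{ retained}}\zeta_Q(Z_i)\{\hat m_Q(Z_i)-Y_i\},$$
and define
$$\tilde\theta_n=U_n(A_J;Y)+U_n'(A_H-A_J;V).\tag{10}$$
The second term uses fitted values wherever they are available and raw responses elsewhere. No observation is discarded for lying in a region of low density.

**Theorem 3.** *Let $\mathcal Q=\mathcal P$ if $d\notin\{4,5\}$, and $\mathcal Q=\mathcal P_+$ if $d\in\{4,5\}$.*

*(a) If (8) holds and $w=1$, then $\sup_{P\in\mathcal Q}E_P(\tilde\theta_n-\theta_0)^2\lesssim1/n$.*

*(b) If the inequalities in (8) are strict and $w=\log n$, then*
$$\sup_{P\in\mathcal Q}\,n\,E_P\Big\{\tilde\theta_n-\theta_0-\frac1n\sum_{i=1}^n\psi(Y_i,Z_i)\Big\}^2\to0,$$
*where $\psi(y,z)=2\{f(z)\partial m(z)-(y-m(z))\partial f(z)-\theta_0\}$.*

*Proof.* See Section 5.2. □

The function $\psi$ is the influence function of Powell et al. (1989). It is the efficient one when the distribution is otherwise unrestricted (Newey 1994). Under the conditions of (b), $\sqrt n(\tilde\theta_n-\theta_0)$ is asymptotically normal with variance $E\psi^2$.

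**Corollary 1.** *Condition (8) is necessary and sufficient for a minimax MSE of order $1/n$ on $\mathcal P_+$. It is necessary on $\mathcal P$ for every $d$, and sufficient on $\mathcal P$ for $d\notin\{4,5\}$.*

## 4 Proof of Theorem 1

Write $\rho=\rho(s,\beta)$ and $r_n=n^{-\rho}$. In this section $J$ and $H$ are chosen differently from (9).

### 4.1 The upper bound

Put $D_j(u)=-2\langle fu,B_j*f\rangle$, so that $\theta_j-\theta_{j-1}=D_j(m)$.

**Lemma 1.** *Suppose Assumption 1 holds and $j\ge4$.*

*(a) For bounded $u$, $|D_j(u)|\lesssim2^{j(1-s)}\|u\|_\infty$.*

*(b) If the spectrum of $u$ lies in $\{|k|\le2^{j-3}\}$, then $G=u\,(B_j*f)-B_j*(uf)$ satisfies $\|G\|_2\lesssim2^{-js}\|\nabla u\|_2$, and $|D_j(u)|\lesssim2^{-2js}\|\nabla u\|_2$.*

*(c) $|D_j(m)|\lesssim2^{-2js}+2^{-j(s+t)}$.*

*Proof.* Let $f^-=S_{j-3}f$ and $f^+=f-f^-$, so that $\|f^+\|_\infty\lesssim2^{-js}$. The spectrum of $f^-$ lies in $\{|k|\le2^{j-2}\}$, and that of $B_j$ lies in $\{|k|>2^{j-1}\}$. Hence $B_j*f=B_j*f^+$. Since $\int|B_j|\lesssim2^j$, part (a) follows.

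In (b), the spectrum of $uf^-$ is also disjoint from that of $B_j$. Therefore
$$G(x)=\int B_j(z)\{u(x)-u(x-z)\}f^+(x-z)\,dz.$$
The bound on $G$ follows from $\|u-u(\cdot-z)\|_2\le|z|\,\|\nabla u\|_2$ and $\int|z||B_j(z)|dz\lesssim1$. As $B_j$ is odd, $D_j(u)=-\langle G,f\rangle$. Disjointness of spectra gives
$$\langle G,f^-\rangle=\langle uf^-,B_j*f\rangle-\langle f^-,B_j*(uf)\rangle=0.$$
Thus $D_j(u)=-\langle G,f^+\rangle$, which proves (b).

For (c), apply (a) to $m-S_{j-4}m$ and (b) to $S_{j-4}m$. By (5) the result is $2^{-j(s+t)}+2^{-2js+j(1-\beta)_+}$, up to a constant. If $\beta<1$, the second term is smaller than the first. □

The product $fm$ has Hölder smoothness $\min(s,\beta)$. So (2)–(5) give, under Assumptions 1 and 2,
$$Var\,U_n(A_J;Y)\lesssim\frac{2^{2J(1-\min(s,\beta))_+}}n+\frac{2^{J(d+2)}}{n^2}.\tag{11}$$
Choose $J=\lceil\rho\log_2n/(s+t)\rceil$. The first, third and fourth terms of (7) then say precisely that
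$$2^{-J(s+t)}\lesssim r_n,\qquad2^{J(1-\min(s,\beta))_+}n^{-1/2}\lesssim r_n,\qquad2^{J(d+2)/2}n^{-1}\lesssim r_n.\tag{12}$$
If $t\le s$, Lemma 1(c) bounds the bias of $U_n(A_J;Y)$ by a multiple of $2^{-J(s+t)}$. This proves the upper bound on $\mathcal P$ when $\beta\le s+1$.

Now suppose $t>s$ and impose Assumption 3. The increments $D_j(m)$ with $j>J$ will be estimated using a preliminary regression.

**Lemma 2.** *Suppose Assumptions 1–3 hold and $2^{Ld}\le n^{1-c}$ for a fixed $c>0$. There are an estimator $\tilde m$, based on the first half of the sample, and an event $\mathcal G$, determined by the covariates in that half, with the following properties. First, $P(\mathcal G^c)\lesssim n^{-4}$, and $\tilde m=0$ off $\mathcal G$. Second, on $\mathcal G$ and conditionally on those covariates, $\tilde m=\bar m+e$ with $\bar m$ nonrandom and*
$$\|\bar m-m\|_\infty\lesssim2^{-L\beta},\qquad E\langle e,\varphi\rangle^2\lesssim\|\varphi\|_2^2/n\quad\text{for all }\varphi\in L^2.$$

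*Proof.* See Appendix A.1. □

**Lemma 3.** *Under the conditions of Lemma 2, let $\beta>1$, $0\le l\le\min(L,j-4)$ and $C_j=U_n'(B_j;(S_l\tilde m)(Z))$. Then*
$$\begin{aligned}\big[E\{C_j-D_j(m)\}^2\big]^{1/2}\lesssim{}&2^{-j(s+t)}+2^{-2js-lt}+\frac{2^{l-2js}}{\sqrt n}\\&+\Big(\frac{2^{-js}}{\sqrt n}+\frac{2^{jd/2}}n\Big)\Big(1+\frac{2^{l(d+2)/2}}{\sqrt n}\Big)+n^{-2}.\end{aligned}\tag{13}$$

*Proof.* Off $\mathcal G$ we have $C_j=0$ and $|D_j(m)|\lesssim1$, which accounts for the last term. On $\mathcal G$, put $u=S_l\tilde m$. Given the first half of the sample, $C_j$ has mean $D_j(u)$, and
$$D_j(m)-D_j(u)=D_j(m-S_{j-4}m)+D_j(S_{j-4}m-S_l\bar m)-D_j(S_le).$$
Lemma 1(a) bounds the first term by a multiple of $2^{-j(s+t)}$. Next,
$$\|\nabla(S_{j-4}m-S_l\bar m)\|_2\lesssim2^{-lt}+2^{l-L\beta}\lesssim2^{-lt},$$
so Lemma 1(b) bounds the second by a multiple of $2^{-2js-lt}$. By Lemma 1(b) and (5), the linear functional $v\mapsto D_j(S_lv)$ has norm $\lesssim2^{l-2js}$ on $L^2$. Lemma 2 then gives the third term of (13).

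For the conditional variance use (3). The projection is $-G$, with $G$ as in Lemma 1(b). Also
$$Eg^2\lesssim\|\nabla u\|_2^2\int|z|^2B_j(z)^2dz\lesssim2^{jd}\|\nabla u\|_2^2.$$
The conditional variance is thus $\lesssim(2^{-2js}/n+2^{jd}/n^2)\|\nabla u\|_2^2$. Finally $\|\nabla S_l\bar m\|_2\lesssim1$, and Parseval's identity with Lemma 2 gives $E\|\nabla S_le\|_2^2\lesssim2^{l(d+2)}/n$. □

Let $H=\lceil\rho\log_2n/(2s)\rceil$. The second term of (7) gives
$$2^{-2sH}\lesssim r_n,\qquad2^{Hd/2}n^{-1}\lesssim r_n.\tag{14}$$
For a constant $\kappa>2s/t$, put $l_j=\lfloor\kappa(H-j)\rfloor$ and $L=\lceil\kappa(H-J)\rceil$. Finer scales of the density are thus paired with coarser versions of the regression.

We have $L=\lambda\log_2n+O(1)$, where $\lambda\to\lambda_0=\rho(t-s)/\{t(s+t)\}$ as $\kappa\downarrow2s/t$. Clearly $\lambda_0<\rho/(s+t)$. Since $\rho d<4s$ and $t^2-3st+4s^2>0$, also
$$d\lambda_0<\frac{4s(t-s)}{t(s+t)}<1.$$
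Fix $\kappa$ so close to $2s/t$ that $\lambda<\rho/(s+t)$ and $d\lambda<1$. Then $L\le J-3$ and $2^{Ld}\le n^{1-c}$ for some $c>0$. The estimator is
$$T_n=U_n(A_J;Y)+\sum_{j=J+1}^HC_j,\qquad C_j=U_n'\big(B_j;(S_{l_j}\tilde m)(Z)\big).$$
Its error is
$$\{U_n(A_J;Y)-\theta_J\}+\sum_{j=J+1}^H\{C_j-D_j(m)\}-\sum_{j>H}D_j(m).$$
The first and last terms have root mean square $O(r_n)$ by (11), (12), (14) and Lemma 1(c). For the middle term, sum (13) over $J<j\le H$. Using (12) and (14),
$$\sum2^{-j(s+t)}\lesssim r_n,\qquad\sum2^{-2js-l_jt}\lesssim2^{-2sH}\sum2^{-(\kappa t-2s)(H-j)}\lesssim r_n,$$
$$\sum\frac{2^{l_j-2js}+2^{-js}}{\sqrt n}\lesssim\frac{2^{J(1-s)_+}}{\sqrt n}\lesssim r_n,\qquad\sum\frac{2^{-js+l_j(d+2)/2}+2^{jd/2}}n\lesssim\frac{2^{J(d+2)/2}+2^{Hd/2}}n\lesssim r_n.$$
The remaining terms are $2^{jd/2+l_j(d+2)/2}n^{-3/2}$. Up to rounding, their exponent is affine in $j$, so it suffices to check the endpoints. At $j=H$ the value is $\lesssim r_nn^{-1/2}$. At $j=J$ it is
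$$\lesssim\frac{2^{J(d+2)/2}}n\Big(\frac{2^{Ld}}n\Big)^{1/2}\lesssim r_nn^{-c/2}.$$
There are $O(\log n)$ such terms. The upper bound follows.

### 4.2 The lower bound

We use Le Cam's method (Tsybakov 2009, Chapter 2). Suppose $\theta_0$ is constant on the support of each of two priors, with values differing by $\Delta$. If the induced laws of the sample satisfy $\int(\sqrt p-\sqrt q)^2\le1$, then the minimax MSE is at least a universal multiple of $\Delta^2$. A chi-square divergence of at most one suffices.

Take $Y\in\{-1,1\}$, so that an observation has density $f(z)\{1+ym(z)\}$ with respect to the uniform distribution. The constant $c>0$ is small enough that all the distributions below belong to $\mathcal P_+$.

*The first and fourth terms of (7).* Use Example 1. Reversing the sign of $\delta$ or of $\gamma$ reverses the sign of $\theta_0$. The chi-square divergence per observation is $O(\delta^2)$ or $O(\gamma^2)$, respectively. The choice $k=1$, $\gamma=c$, $\delta=cn^{-1/2}$ gives $\Delta\asymp n^{-1/2}$. Next take $k=\lceil n^{1/(2\max(s,\beta))}\rceil$, $\gamma=ck^{-s}$ and $\delta=ck^{-\beta}$, and reverse the smaller amplitude. This gives $\Delta\asymp k^{-(s+t)}$, which is the fourth term.

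For the other two terms, divide $\mathbb T$ into cells of side $\ell$, with $1/\ell$ an integer. Attach independent random signs $\xi$ to the cells. Fix a smooth $\varphi\ne0$ with compact support in $(0,1)^d$ and integral zero. On the cell with corner $x$, put
$$u(z)=c\ell^s\varphi\big((z-x)/\ell\big),\qquad v(z)=c\ell^\beta(\partial\varphi)\big((z-x)/\ell\big).$$

*The second term.* Fix a smooth $m$ with $\partial m=c$ on $[1/4,3/4]^d$. Compare $f=1$ with the prior under which $f=1+\xi u$ on the cells inside this cube and $f=1$ elsewhere. Then $\Delta=c\int(f-1)^2\asymp\ell^{2s}$. Let $\tau\asymp c^2\ell^{2s+d}$ be the integral of $u^2$ over one cell, and let $\xi'$ be an independent copy of the signs. One plus the chi-square divergence equals
$$E\Big(1+\tau\sum\xi\xi'\Big)^n\le\exp(\ell^{-d}n^2\tau^2/2).$$
This is at most two when $1/\ell=\lceil n^{2/(4s+d)}\rceil$.

*The third term.* If $|s-\beta|>d/2$, the fourth term of (7) is smaller than the third, and there is nothing to prove. Otherwise take $1/\ell=\lceil n^{2/(2s+2\beta+d)}\rceil$, so that $n\ell^{d+2\min(s,\beta)}\le1$. Under hypothesis $\sigma\in\{-1,1\}$, set on every cell
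$$f=1+\xi u,\qquad m=\sigma v(\xi-u).$$
Then $fm=\sigma\xi v(1-u^2)$. Hence
$$\theta_0=-2\int fm\,\partial f=-2\sigma\int v(1-u^2)\partial u,$$
which does not depend on the signs $\xi$, and $\Delta\asymp\ell^{s+t}$.

Every cell has probability $\ell^d$ whatever the signs and the hypothesis. Given that it falls in a particular cell, an observation has density $1+\xi a_\sigma$, where $a_\sigma=u+\sigma yv(1-u^2)$. So $r$ observations in that cell have the mixture density
$$L_\sigma=\tfrac12\prod_{i\le r}(1+a_{\sigma,i})+\tfrac12\prod_{i\le r}(1-a_{\sigma,i}).$$

**Lemma 4.** *If $\eta=\|u\|_\infty+\|v\|_\infty\le1/2$, then for a universal constant $C$,*
$$\int\big(\sqrt{L_1}-\sqrt{L_{-1}}\big)^2\le C\|u\|_\infty^2\|v\|_\infty^2\,r(r-1)(1+C\eta^2)^{r-2}.$$

*Proof.* See Appendix A.2. □

The cell labels of the observations have the same law under both hypotheses. Given the labels, different cells are independent, and the squared Hellinger distance is subadditive over cells. For a binomial count $r$ with parameters $n$ and $\ell^d$,
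$$E\big[r(r-1)(1+C\eta^2)^{r-2}\big]\le n^2\ell^{2d}\exp(Cn\ell^d\eta^2)\lesssim n^2\ell^{2d}.$$
Summing over the $\ell^{-d}$ cells bounds the squared distance by a multiple of $c^4n^2\ell^{d+2s+2\beta}\le c^4$. This gives the third term. Since $\mathcal P_+\subset\mathcal P$, Theorem 1 is proved. □

## 5 Proofs of Theorems 2 and 3

### 5.1 Proof of Theorem 2

The upper bound in (a) is the first part of Section 4.1, applied with $\min(\beta,s+1)$ in place of $\beta$. For $\beta\le s+1$ the lower bound follows from Theorem 1.

For the remaining lower bounds, let $Y-m(Z)$ be an independent random sign and let $f\ge1/2$. The expected conditional variance of $U_n(A;Y)$ given the covariates is
$$\frac4{n(n-1)}\Big\{E\big[A(Z_1-Z_2)^2\big]+(n-2)E\big[(A*f)(Z_1)^2\big]\Big\}\gtrsim\frac{\|A\|_2^2}{n^2}+\frac{\|A*f\|_2^2}n.\tag{15}$$

Suppose $\beta>s+1$, and let $\Delta^2$ be the maximal MSE of $U_n(A;Y)$. We may assume that $\Delta$ is small. Put $R=\lfloor(c'/\Delta)^{1/(2s)}\rfloor$. Apply Example 2 with $\gamma=cR^{-s}$, $\delta=c$ and $k\in\{2,\dots,R\}^d$. For small $c'$, (6) forces
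$$a(k+e_1)-a(k)\ge1/2$$
for all these $k$. Along each line in the direction $e_1$, the values of $a$ are therefore spaced at least $1/2$ apart. It follows that $\|A\|_2^2\gtrsim R^{d+2}$, and that $|a(k)|\gtrsim R$ for some such $k$.

Taking $f=1+cR^{-s}\cos(2\pi k\cdot z)$ with this $k$ in (15) gives
$$\Delta^2\gtrsim R^{d+2}/n^2+R^{2-2s}/n.$$
Since $R\asymp\Delta^{-1/(2s)}$, we obtain $\Delta\gtrsim n^{-4s/(4s+d+2)}$ and $\Delta\gtrsim n^{-s/(s+1)}$. Theorem 1 gives $\Delta\gtrsim n^{-1/2}$. The smallest of these three exponents is $\rho(s,s+1)$, which proves (a).

For (b), use Example 2 with $R=\lceil n^{2/(4s+d+2)}\rceil$, $k=Re_1$, $\gamma=cR^{-s}$ and $\delta=c$. Here $a(k)=k_1\hat K(hk)$, where $\hat K$ is the Fourier transform of $K$. The function $\partial\{\omega_1\hat K(\omega)\}$ is the Fourier transform of the integrable function $-z_1\partial K(z)$, so it vanishes at infinity.

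Thus there is a constant $C$ such that $|a(k+e_1)-a(k)|\le1/2$ whenever $h\ge C/R$. For these $h$ the squared bias is $\gtrsim R^{-4s}$ by (6). For $h<C/R$ we have $\|\partial K_h\|_2^2\gtrsim h^{-d-2}$, so the variance is $\gtrsim R^{d+2}/n^2$ by (15). Both bounds have the stated order. □

### 5.2 Proof of Theorem 3

Reducing $s$ and $\beta$ to at most $d+3$ preserves (8), including strictness, so assume $s,\beta\le d+3$. Let $\mu=\min(s,\beta)\ge1$ and note that $nb^{d+2}\asymp w$. With $B=A_H-A_J$,
$$\tilde\theta_n-\theta_0=\{U_n(A_J;Y)-\theta_J\}+(\theta_H-\theta_0)+\{U_n'(B;V)-(\theta_H-\theta_J)\}.\tag{16}$$

By (2), (5) and the Hoeffding decomposition, the first term differs from $n^{-1}\sum\psi(Y_i,Z_i)$ by a variable with mean square $\lesssim(b^{2\mu-2}+1/w)/n$. Also $E\psi^2\lesssim1$. By Lemma 1(c), the second term is $\lesssim2^{-2sH}+b^{s+t}$. In view of (8) and (9), this is $O(n^{-1/2})$ in case (a) and $o(n^{-1/2})$ in case (b).

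If $d\le2$, then $H=J$ and the third term vanishes. Suppose from now on that $d\ge3$, so that $2^{Hd}\le n/w$. Put $F_Q=b^s+\sup_Qf$.

**Lemma 5.** *Under Assumptions 1 and 2 there is a constant $C_1$ for which the following hold, with $\epsilon=C_1b^s+b^2\log^2n$.*

*(a) If $x\in Q$, then $f(y)\lesssim F_Q(1+|x-y|/b)^s$ for all $y$.*

*(b) There is an event $\mathcal G$, determined by the covariates in the first half of the sample, with $P(\mathcal G^c)=O(n^{-N})$ for every $N$. On $\mathcal G$, every cube with $\sup_Qf\ge\epsilon$ is retained and has $N_Q\gtrsim nb^dF_Q$.*

*(c) Conditionally on those covariates, on a retained cube $\hat m_Q-m=r_Q+e_Q$, where $r_Q$ is nonrandom, $e_Q$ has mean zero, and*
$$\sup_Q(|r_Q|+b|\nabla r_Q|)\lesssim b^\beta,\qquad E\sup_Q(|e_Q|+b|\nabla e_Q|)^2\lesssim1/N_Q.$$

*Proof.* See Appendix A.3. □

By (c), the conditional second moment of $U_n'(B;V)$ is always bounded by a power of $n$. The event $\mathcal G^c$ is therefore negligible, and we work on $\mathcal G$. Every cube that is not retained has $F_Q\lesssim\epsilon$, and every retained cube has
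$$F_Q^2/N_Q\lesssim b^2/w+\epsilon^2.\tag{17}$$
Under Assumption 3 all cubes have $\sup_Qf\ge\epsilon$. In that case every term involving $\epsilon$, in (17) and below, can be deleted.

With sums taken over retained cubes, put $\zeta=\sum\zeta_Q$, $u_Q=\zeta_Q(\hat m_Q-m)$ and $u=\sum u_Q$. Then
$$V=m(Z)+u(Z)+\{1-\zeta(Z)\}\{Y-m(Z)\}.\tag{18}$$

*Conditional mean.* Given the first half of the sample, the third term of (16) has mean $-2\langle fu,B*f\rangle$, and $\|B*f\|_\infty\lesssim b^{s-1}$. The functions $r_Q$ contribute $O(b^{s+t})$. The contributions of the $e_Q$ are centred, and each is correlated with a bounded number of the others. By (17), their sum has variance
$$\lesssim b^{2s-2}\sum_Qb^{2d}\frac{F_Q^2}{N_Q}\lesssim\frac{b^{2s-2}}n\Big(1+\frac{w\epsilon^2}{b^2}\Big).\tag{19}$$

*Conditional variance.* Apply (3) separately to the three parts of (18).

For the part $m(Z)$, equations (2), (4) and (5) give $E\bar g^2\lesssim b^{2\mu-2}$ and $Eg^2\lesssim2^{Hd}$.

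For the last part, $E\bar g^2\lesssim b^{2s-2}$. The function $1-\zeta$ is supported on cubes that are not retained. Lemma 5(a) and (4) therefore give
$$Eg^2\lesssim\epsilon^2\int B(z)^2(1+|z|/b)^sdz\lesssim\epsilon^22^{H(d+2)}.$$

For the part $u(Z)$, let $\Lambda_Q$ be the Lipschitz constant of $u_Q$, and put $W=\sum_Qb^dF_Q^2\Lambda_Q^2$. Since the cubes have bounded overlap, Lemma 5(a) gives
$$\{u(x)-u(y)\}^2f(x)f(y)\lesssim|x-y|^2\Big(1+\frac{|x-y|}b\Big)^s\sum_QF_Q^2\Lambda_Q^2\{1_Q(x)+1_Q(y)\}.\tag{20}$$
Integrating against $B(x-y)^2$ yields $Eg^2\lesssim2^{Hd}W$. By the Cauchy–Schwarz inequality and $\int|z||B(z)|dz\lesssim1$,
$$\bar g(x)^2\lesssim\int\frac{|B(x-y)|}{|x-y|}\{u(x)-u(y)\}^2f(y)\,dy,$$
so (20) also yields $E\bar g^2\lesssim W$. Lemma 5(c) and (17) give
$$EW\lesssim\omega:=b^{2t}+1/w+\epsilon^2/b^2.$$

The expected conditional variance is therefore at most a multiple of
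$$\frac1n\Big\{b^{2\mu-2}+\omega+\frac{1+\omega}w+\frac{\epsilon^22^{H(d+2)}}n\Big\}.\tag{21}$$

The last term in braces is absent under Assumption 3. In general, $\epsilon^2$ is at most $n^{-2\min(s,2)/(d+2)}$ times a power of $\log n$.

- If $d=3$, this exponent is at least $2/5$, while $2^{H(d+2)}/n\le n^{1/4}$.
- If $d\ge6$, then $s\ge3/2$ and the exponent is at least $3/(d+2)>2/d$, while $2^{H(d+2)}/n\le n^{2/d}$.

That term thus tends to zero in every case covered by the theorem. Finally, $\epsilon/b\lesssim b^{s-1}+b\log^2n$. Hence $b^{2(s+t)}$, (19) and (21) are all $O(1/n)$ in case (a) and $o(1/n)$ in case (b), uniformly over $\mathcal Q$. □

## 6 Conclusion

For Hölder densities on the torus that are bounded away from zero, and responses with bounded conditional variance, this paper has found the minimax rate for the density-weighted average derivative and the exact conditions for $\sqrt n$-estimation. When $\beta\le s+1$, choosing one bandwidth well is enough for rate-optimality. When the regression function is smoother than this and the density is sufficiently rough, the limitation lies in the form of the estimator. Within the $\sqrt n$ region, a second bandwidth removes it, and neither bandwidth has to be estimated.

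Three matters are not settled here. The estimator that attains the slower rates in Theorem 1 uses $s$, $\beta$ and $M$. Without Assumption 3 and with $\beta>s+1$, the minimax rate has not been determined in general outside (8), nor on the part of (8) with $d\in\{4,5\}$ and $s<(d+2)/4$. Theorem 2 covers nonrandom and oracle bandwidths, but not arbitrary functions of the data.

## A Proofs of lemmas not proved in the main text

### A.1 Proof of Lemma 2

Partition $\mathbb T$ into cubes $Q$ of side $2^{-L}$ and volume $|Q|$. Let $\phi_Q$ be a basis of the polynomials of degree less than $\beta$, orthonormal for the uniform distribution on $Q$ and containing the constant. With $n_1=\lfloor n/2\rfloor$, put
$$\Gamma_Q=\frac1{n_1|Q|}\sum_{i\le n_1,\ Z_i\in Q}\phi_Q(Z_i)\phi_Q(Z_i)^T.$$
The eigenvalues of $E\Gamma_Q$ lie in $[1/M,M]$. Let $\mathcal G$ be the event that those of every $\Gamma_Q$ lie in $[1/(2M),2M]$. Bernstein's inequality, applied to each entry, gives
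$$P(\mathcal G^c)\lesssim2^{Ld}\exp(-c'n2^{-Ld})\lesssim n^{-4}.$$
On $\mathcal G$, let $\tilde m$ be the least squares polynomial on each cube, and $\bar m$ its conditional mean.

On $Q$, the function $m$ is a polynomial plus a remainder of size $O(2^{-L\beta})$. Least squares reproduces the polynomial and does not increase the empirical norm of the remainder. The eigenvalue bounds then give $\|\bar m-m\|_\infty\lesssim2^{-L\beta}$.

The coefficient vectors of $e=\tilde m-\bar m$ are conditionally independent across cubes, with covariance matrices at most $2M^2(n_1|Q|)^{-1}I$. Bessel's inequality gives $|\int_Q\phi_Q\varphi|^2\le|Q|\int_Q\varphi^2$. Summing over cubes yields $E\langle e,\varphi\rangle^2\le2M^2\|\varphi\|_2^2/n_1$. □

### A.2 Proof of Lemma 4

All integrals are with respect to the uniform distribution. Put $p=\int u^2$ and $q=\int v^2(1-u^2)^2$. Then
$$\int a_\sigma=0,\qquad\int a_\sigma^2=p+q,\qquad\int a_1a_{-1}=p-q.$$
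With $\Phi(x)=(1+x)^r+(1-x)^r$, we have $\int L_\sigma L_{\sigma'}=\Phi(\int a_\sigma a_{\sigma'})/2$. Therefore
$$\int(L_1-L_{-1})^2=\Phi(p+q)-\Phi(p-q)=2\sum_{k\ge1}\binom r{2k}\{(p+q)^{2k}-(p-q)^{2k}\}.$$
The expression in braces is at most $4kpq(p+q)^{2k-2}$, and $2k\binom r{2k}\le r(r-1)\binom{r-2}{2k-2}$. The sum is thus at most $4pq\,r(r-1)(1+\eta^2)^{r-2}$.

By the arithmetic–geometric mean inequality, $L_\sigma\ge(1-\eta^2)^{r/2}$. The lemma follows from $(\sqrt{L_1}-\sqrt{L_{-1}})^2\le(L_1-L_{-1})^2/L_1$. □

### A.3 Proof of Lemma 5

Let $\pi_Q$ be the Taylor polynomial of $f$ at the centre of $Q$, of degree less than $s$. Then $|f-\pi_Q|\lesssim b^s$ on $Q$, so $\sup_Q|\pi_Q|\lesssim F_Q$. Polynomial growth of $\pi_Q$ and the Taylor remainder give (a).

For (b), let $F=\sup_Qf\ge\epsilon$, and choose $C_1$ so large that $|f-\pi_Q|\le F/8$ on $Q$. Equivalence of norms on polynomials of degree at most $d+2$ gives $|\nabla\pi_Q|\le C_dF/b$ on $Q$. Hence $f\ge F/4$ on a subcube of $Q$ of side $c_db$, where $c_d$ depends only on $d$. It follows that $P(Z\in Q)\gtrsim b^dF_Q$.

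It also follows that the smallest eigenvalue of $E[\phi_Q\phi_Q^T|Z\in Q]$ is bounded below by a positive constant depending only on $d$. Define $c_0$ to be half this constant.

We have $EN_Q\gtrsim nb^dF_Q\gtrsim\log^2n$. Apply Chernoff's inequality to $N_Q$, and then Hoeffding's inequality, given $N_Q$, to the bounded entries of $\phi_Q\phi_Q^T$. The assertions in (b) fail for this cube with probability $O(\exp(-c\log^2n))$. There are at most $n$ cubes, which proves (b).

For (c), the difference between $m$ and its Taylor polynomial on $Q$ is $O(b^\beta)$, with gradient $O(b^{\beta-1})$. On a retained cube, the least squares fit to this difference has coefficients $O(b^\beta)$. The fit to the errors has centred coefficients with covariance matrix at most $M(c_0N_Q)^{-1}I$. Since $\phi_Q$ and $b\nabla\phi_Q$ are bounded on $Q$, (c) follows. □
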